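# Inference for Instrument Sharpness by Sorting and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness measures how well covariates single out the compliers in an instrumental variable study. The main inferential theorem of Kennedy, Balakrishnan and G'Sell gives a convergence rate and a normal limit for their cross-fitted estimator of sharpness. We give a short proof of that theorem. We compare the estimator with its oracle version directly on the observed sample, so the population behavior of the estimated classifier never has to be analyzed. The only lemma is Doob's inequality, applied after sorting subjects by their scores. The proof covers the estimator as originally defined, with a cutoff that depends on the evaluation data. It also yields a stronger statement, in which no convergence rate for the cutoff is required.

## 1. Introduction

Under monotonicity, an instrumental variable identifies the average treatment effect among compliers, the subjects whose treatment follows the instrument [2]. Complier status is latent, but its probability given covariates, the compliance score, is identified [1]. Kennedy, Balakrishnan and G'Sell [12], henceforth KBG, predict that the subjects with the highest scores are the compliers. They define *sharpness* as the correlation between predicted and actual status. Their Theorem 7 gives a convergence rate and a normal limit for an estimator of sharpness. (We use the numbering of the arXiv version.)

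The difficulty in this theorem is that the estimator thresholds an estimated score at an estimated cutoff. KBG, building on Luedtke and van der Laan [15], separate empirical process terms from population terms. They then invert the equation defining the cutoff to expand the population size of the estimated complier set. The error of the cutoff appears in their remainder, as it does in later results for related estimators [6, 13].

A further complication is that the cutoff is computed from the observations on which the classifier is evaluated, so the usual cross-fitting argument [7] does not apply directly. In related problems, Boehmer et al. [5] handle an in-sample cutoff with Donsker theory. Kallus [11] instead estimates the cutoff outside the evaluation fold, which gives a different estimator. Here we keep the estimator of KBG and show that elementary arguments suffice.

### 1.1 Motivating Example

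Let $X$ be uniform on $(-1,1)$, let the instrument be a fair coin, and take the compliance score

$$
\gamma(x)=\begin{cases}1/2+3x/8, & x\le 0,\\ 1/2+x^{1/3}/4, & x>0.\end{cases}
$$

Half of the population are compliers, and the top half of the scores lie above the cutoff $q=1/2$. Suppose all regression functions are known, so that the cutoff is the only estimated part of the classifier. On the $x$ scale, the estimated boundary misses zero by order $n^{-1/2}$. When it falls to the right, the cutoff error $\hat q-q$ has order $n^{-1/6}$. The remainder in KBG's theorem is then $|\hat q-q|^2$, of order $n^{-1/3}$, which is too large to give a normal limit.

Counting gives a better answer. The true and estimated complier sets are nested, so the number of subjects on which they disagree equals the difference of their sizes. This is of order $\sqrt n$. Each such subject has a score within order $n^{-1/6}$ of $q$. Once scores are centered at $q$, these subjects therefore contribute only order $n^{-2/3}$ to a sample average. Our proof extends this count to estimated scores.

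### 1.2 Outline & Contributions

Section 2 gives notation and assumptions. Section 3 states our result and deduces Theorem 7 of KBG from it. Section 4 compares the two arguments. The proofs are in the Appendix. They consist of one lemma, one decomposition and three short bounds, and they invoke no result of KBG.

## 2. Notation & Setup

We observe $n$ independent copies of $O=(X,Z,A)\sim\mathbb P$, where $X$ are covariates, $Z$ is a binary instrument and $A$ is a binary treatment. Outcomes play no role in sharpness. Write

$$
\pi_z(x)=\mathbb P(Z=z\mid X=x),\qquad \lambda_z(x)=\mathbb P(A=1\mid X=x,Z=z),
$$

and let $\gamma=\lambda_1-\lambda_0$ and $\mu=\mathbb E(\gamma)$. Let $C$ be the latent complier indicator. The following conditions all hold in the setting of KBG's theorem.

**Assumption 1 (Compliance Score).** $\mathbb P(C=1\mid X)=\gamma(X)$.

**Assumption 2 (Positivity).** $\epsilon\le\pi_z(X)\le1-\epsilon$ almost surely, for some $\epsilon>0$.

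**Assumption 3 (Exact Quantile).** $0<\mu<1$, and $q$ satisfies $\mathbb P(\gamma>q)=\mu$.

**Assumption 4 (Margin).** For some $\alpha>0$, $\mathbb P(|\gamma-q|\le t)\lesssim t^\alpha$ for all $t\ge0$.

Assumption 1 is the standard consequence of consistency, an unconfounded instrument and monotonicity. Our proofs use it only through $0\le\gamma\le1$, which with Assumption 3 gives $0\le q\le1$.

We write $\mathbb P_n$ for the sample average, $\|\cdot\|$ for the $L_2(\mathbb P)$ norm, and $\lesssim$ for inequality up to a constant not depending on $n$. For a possibly random $R_n\ge0$, the statement $U_n=O_{\mathbb P}(R_n)$ means that $\limsup_n\mathbb P(|U_n|>MR_n)\to0$ as $M\to\infty$.

## 3. Estimating Sharpness

### 3.1 Definition & Properties

Let $h=\mathbf 1(\gamma>q)$ and $\xi=\mathbb E(\gamma h)$. Both $C$ and $h$ have mean $\mu$, so sharpness equals

$$
\psi=\operatorname{corr}(C,h)=\frac{\xi-\mu^2}{\mu(1-\mu)}.
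$$

False positives and false negatives each have probability $\mu-\xi=\mu(1-\mu)(1-\psi)$. Hence

$$
\mathbb P(C\ne h)=2\mu(1-\mu)(1-\psi),\qquad \mathbb P(C=0\mid h=1)=(1-\mu)(1-\psi).
$$

These are the formulas for classification error and bound length in Theorem 6 of KBG. They explain the interest in $\psi$ but are not needed below.

### 3.2 Estimation & Inference

Define the doubly robust pseudo-outcome

$$
\phi=\varphi_1-\varphi_0,\qquad \varphi_z=\frac{\mathbf 1(Z=z)}{\pi_z}(A-\lambda_z)+\lambda_z .
$$

It is bounded and satisfies $\mathbb E(\phi\mid X)=\gamma$.

The estimator of KBG is as follows. Assign subjects independently and uniformly to a fixed number $K\ge2$ of folds, and let $\mathbb P_n^b$ denote the average over fold $b$. For subjects in fold $b$, compute $\hat\pi_1$, $\hat\pi_0=1-\hat\pi_1$, $\hat\lambda_z$ and $\hat\gamma$ from fits to the other folds, and let $\hat\phi$ be the resulting version of $\phi$. Put $\hat\mu=\mathbb P_n\hat\phi$. In each fold let $\hat h=\mathbf 1(\hat\gamma>\hat q)$, where that fold's cutoff $\hat q$ is chosen so that

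$$
\mathbb P_n^b\hat h=\hat\mu+o_{\mathbb P}(n^{-1/2}). \tag{3.1}
$$

We allow any cutoffs satisfying (3.1), however they depend on the data. Finally, set

$$
\hat\xi=\mathbb P_n(\hat\phi\hat h),\qquad \hat\psi=\frac{\hat\xi-\hat\mu^2}{\hat\mu(1-\hat\mu)}.
$$

Fold indices are suppressed. Conditions on estimation errors apply to every fold, and the following remainders are understood as maxima over folds:

$$
R_{1,n}=\|\hat\pi_1-\pi_1\|\max_z\|\hat\lambda_z-\lambda_z\|,\qquad S_n=\|\hat\gamma-\gamma\|_\infty^{1+\alpha}.
$$

With $L=\phi h+q(\phi-h)$, the influence function found by KBG is

$$
\varphi_\psi=\frac{L-\xi}{\mu-\mu^2}+\frac{2\mu\xi-\xi-\mu^2}{(\mu-\mu^2)^2}\,(\phi-\mu).
$$

It is bounded, and it has mean zero because $\mathbb E\phi=\mu$ and $\mathbb EL=\xi$.

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that $\epsilon\le\hat\pi_z\le1-\epsilon$ almost surely and that $\|\hat\pi_1-\pi_1\|+\max_z\|\hat\lambda_z-\lambda_z\|=o_{\mathbb P}(1)$.*

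1. *We have $\hat\psi-\psi=O_{\mathbb P}(n^{-1/2}+R_{1,n}+S_n)$.*
2. *If also $R_{1,n}+S_n=o_{\mathbb P}(n^{-1/2})$ and $\hat q-q=o_{\mathbb P}(1)$, then $\hat\psi-\psi=\mathbb P_n\varphi_\psi+o_{\mathbb P}(n^{-1/2})$, and so*

$$
\sqrt n(\hat\psi-\psi)\rightsquigarrow N\{0,\operatorname{var}(\varphi_\psi)\}. \tag{3.2}
$$

The original theorem is a special case.

**Corollary 1 (KBG, Theorem 7).** *Under the standing hypotheses of Theorem 1, let*

$$
R_{2,n}=(\|\hat\gamma-\gamma\|_\infty+|\hat q-q|)^{1+\alpha}.
$$

*Then $\hat\psi-\psi=O_{\mathbb P}(n^{-1/2}+R_{1,n}+R_{2,n})$. If $R_{1,n}+R_{2,n}=o_{\mathbb P}(n^{-1/2})$, then (3.2) holds.*

This follows because $S_n\le R_{2,n}$, and because $R_{2,n}=o_{\mathbb P}(1)$ forces $\hat q-q=o_{\mathbb P}(1)$. KBG also assume that $\mathbb P(\hat h\ne h)=o_{\mathbb P}(1)$, which is not needed here.

When the quantile is unique, the remaining condition on the cutoff holds automatically. This fact is not needed for Corollary 1.

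**Proposition 1.** *Under the standing hypotheses of Theorem 1, suppose that $q$ is the only solution of $\mathbb P(\gamma>q)=\mu$ and that $S_n=o_{\mathbb P}(1)$. Then $\hat q-q=o_{\mathbb P}(1)$.*

In particular, (3.2) holds in the example of Section 1.1, where $R_{1,n}=S_n=0$.

## 4. Discussion

The proof of KBG develops three linked expansions: one for $\hat\mu$, one for $\hat\xi$, and one for the population size $\int\hat h\,d\mathbb P$. Each has its own empirical process remainder. We apply (3.1) at the outset, on the sample where it holds. The third expansion and the $L_2$ analysis of $\hat h$ then disappear, since $\hat h$ is never integrated against $\mathbb P$. The expansion of $\hat\mu$ becomes the case $t=-\infty$ of a bound already needed for $\hat\xi$.

The shorter argument also supplies a missing justification. KBG discard terms such as $(\mathbb P_n-\mathbb P)(\hat h-h)$ on the basis of sample splitting and $L_2$ consistency. Their sample-splitting lemma requires the function to be independent of the evaluation fold, whereas $\hat q$ depends on that fold through (3.1). Lemma 1 below holds for all cutoffs at once, so this dependence needs no separate treatment.

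Several ingredients are borrowed:

- The product form of the bias and the use of a margin band [3] are as in KBG.
- Centering at $q$ is the Lagrangian device behind the conditional value at risk formula [16]. It is applied to population terms in [12, 15] and is built into the estimator in [11].
- Conditioning on covariates and sorting to obtain a martingale comes from the theory of induced order statistics [4, 17]. Li and Imai [14] apply that theory to estimated scores.
- Using nested sets to convert disagreements into a difference of sizes is familiar from classification with size constraints [8, 9].

Our contribution is to combine these in a direct in-sample proof, which also removes the cutoff error from the remainder for sharpness.

## Appendix A. Technical Lemma

We use Doob's $L_2$ inequality [10] in the following form. If $W_1,\dots,W_m$ are the partial sums of independent, centered, square-integrable variables, then $\mathbb E\max_kW_k^2\le4\,\mathbb EW_m^2$.

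**Lemma 1.** *Let $\mathbb P_m$ be the average over $m$ independent copies of $O$. For fixed real functions $f(O)$ and $s(X)$ with $\|f\|<\infty$,*

$$
\mathbb E\sup_{t\in[-\infty,\infty]}\big|\mathbb P_m\{f\,\mathbf 1(s>t)\}\big|\le \mathbb E\big|\mathbb E(f\mid X)\big|+\frac{2\|f\|}{\sqrt m}.
$$

*Proof.* Write $f=\bar f+(f-\bar f)$ with $\bar f=\mathbb E(f\mid X)$. The first part contributes at most $\mathbb P_m|\bar f|$ for every $t$.

For the second part, condition on $X_1,\dots,X_m$ and sort the subjects by decreasing $s(X_i)$, breaking ties by index. The residuals $f-\bar f$ are conditionally independent and centered, and every threshold selects an initial segment of them. By Doob's inequality and iterated expectation, their partial sums satisfy

$$
\mathbb E\max_kW_k^2\le4m\|f-\bar f\|^2\le4m\|f\|^2 .
$$

Hence $\mathbb E\max_k|W_k|/m\le2\|f\|/\sqrt m$. ∎

## Appendix B. Proofs of Main Results

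*Proof of Theorem 1.* Expanding the products verifies the pointwise identity

$$
\hat\phi\hat h-L=(\hat\phi-\phi)(\hat h+q)+(\phi-\gamma)(\hat h-h)+(\gamma-q)(\hat h-h)+q(\hat h-\hat\phi). \tag{B.1}
$$

By (3.1), the last term has full-sample average $o_{\mathbb P}(n^{-1/2})$. Let $T_1,T_2,T_3$ be the averages of the first three terms over fold $b$. It suffices to bound these, since $\mathbb P_n$ is a convex combination of the $K$ fold averages.

We apply Lemma 1 and Markov's inequality conditionally on the fold labels and on the training data and fits for fold $b$. Under this conditioning, $\hat\phi$ and $\hat\gamma$ are fixed functions and the observations in the fold are independent draws from $\mathbb P$. The cutoff $\hat q$ remains random. The fold size $m$ satisfies $m/n\to1/K$ in probability.

**The first term.** With $I_z=\mathbf 1(Z=z)$,

$$
\hat\varphi_z-\varphi_z=\Big(1-\frac{I_z}{\hat\pi_z}\Big)(\hat\lambda_z-\lambda_z)+I_z\Big(\frac1{\hat\pi_z}-\frac1{\pi_z}\Big)(A-\lambda_z).
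$$

This has $L_2$ norm $\lesssim\|\hat\lambda_z-\lambda_z\|+\|\hat\pi_1-\pi_1\|=o_{\mathbb P}(1)$. Its mean given $X$ is $(\hat\pi_z-\pi_z)(\hat\lambda_z-\lambda_z)/\hat\pi_z$, whose $L_1$ norm is at most $R_{1,n}/\epsilon$ by Cauchy–Schwarz. Apply Lemma 1 with $f=\hat\phi-\phi$ and $s=\hat\gamma$. The thresholds $t=\hat q$ and $t=-\infty$ give

$$
T_1=O_{\mathbb P}(R_{1,n})+o_{\mathbb P}(n^{-1/2}).
$$

The threshold $t=-\infty$, averaged over folds, also gives

$$
\hat\mu=\mathbb P_n\phi+O_{\mathbb P}(R_{1,n})+o_{\mathbb P}(n^{-1/2}). \tag{B.2}
$$

**The second term.** In fold $b$, let $e=\|\hat\gamma-\gamma\|_\infty$ and $\delta=\min(1,e+|\hat q-q|)$. Where $\hat h\ne h$, zero lies between $\gamma-q$ and $\hat\gamma-\hat q$. Since also $|\gamma-q|\le1$,

$$
\hat h\ne h\quad\Longrightarrow\quad|\gamma-q|\le\delta. \tag{B.3}
$$

For nonrandom $d>0$, put $f_d=(\phi-\gamma)\mathbf 1(|\gamma-q|\le d)$. Then $\mathbb E(f_d\mid X)=0$, and $\|f_d\|^2\lesssim d^\alpha$ by the margin condition. Lemma 1, once with $s=\hat\gamma$ and once with $s=\gamma$, gives

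$$
\mathbb P_n^b(f_d\hat h)-\mathbb P_n^b(f_dh)=O_{\mathbb P}\big(d^{\alpha/2}n^{-1/2}\big).
$$

By (B.3), the left side equals $T_2$ whenever $\delta\le d$. Taking $d=1$ shows that $T_2=O_{\mathbb P}(n^{-1/2})$. If $\delta=o_{\mathbb P}(1)$, we may take $d=d_n\to0$ with $\mathbb P(\delta\le d_n)\to1$, which gives $T_2=o_{\mathbb P}(n^{-1/2})$.

**The third term.** If $|\hat q-q|\le e$, then (B.3) confines all disagreements to the band $|\gamma-q|\le2e$. Otherwise the classifiers are nested: $\hat q>q+e$ implies $\hat h\le h$, and $\hat q<q-e$ implies $\hat h\ge h$. For nested classifiers, $\mathbb P_n^b|\hat h-h|=|\mathbb P_n^b(\hat h-h)|$. So in all cases

$$
|T_3|\le2e\,\mathbb P_n^b\mathbf 1(|\gamma-q|\le2e)+\delta\,\big|\mathbb P_n^b\hat h-\mathbb P_n^bh\big|.
$$

The first summand has conditional mean $\lesssim e^{1+\alpha}$, because $e$ is fixed by the conditioning. In the second, both averages are within $O_{\mathbb P}(n^{-1/2}+R_{1,n})$ of $\mu$, by (3.1), (B.2) and $\mathbb E\phi=\mathbb Eh=\mu$. Therefore

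$$
T_3=O_{\mathbb P}(S_n)+\delta\,O_{\mathbb P}(n^{-1/2}+R_{1,n}).
$$

**Conclusion.** The definitions of $\hat\psi$ and $\psi$ give the exact relation

$$
\hat\mu(1-\hat\mu)(\hat\psi-\psi)=(\hat\xi-\xi)-\{\psi+(1-\psi)(\hat\mu+\mu)\}(\hat\mu-\mu). \tag{B.4}
$$

Since $R_{1,n}=o_{\mathbb P}(1)$, (B.2) shows that $\hat\mu\to\mu\in(0,1)$ in probability. By (B.1), (B.2) and the three bounds, both $\hat\xi-\xi$ and $\hat\mu-\mu$ are $O_{\mathbb P}(n^{-1/2}+R_{1,n}+S_n)$. This proves part 1.

Under the conditions of part 2 we have $\delta=o_{\mathbb P}(1)$, so the same bounds give

$$
\hat\xi=\mathbb P_nL+o_{\mathbb P}(n^{-1/2}),\qquad \hat\mu=\mathbb P_n\phi+o_{\mathbb P}(n^{-1/2}).
$$

The factor in braces in (B.4) converges in probability to

$$
\psi+2\mu(1-\psi)=-\frac{2\mu\xi-\xi-\mu^2}{\mu-\mu^2}.
$$

Hence $\hat\psi-\psi=\mathbb P_n\varphi_\psi+o_{\mathbb P}(n^{-1/2})$, and the central limit theorem gives (3.2). ∎

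*Proof of Proposition 1.* Fix a fold and $d>0$, and let $e$ be as above. Uniqueness of $q$ gives

$$
\mathbb P(\gamma>q+d)<\mu<\mathbb P(\gamma>q-d).
$$

If $\hat q>q+e+d$, then $\hat h\le\mathbf 1(\gamma>q+d)$. If $\hat q<q-e-d$, then $\hat h\ge\mathbf 1(\gamma>q-d)$. But $\mathbb P_n^b\hat h\to\mu$ in probability by (3.1) and (B.2). By the law of large numbers, both events therefore have probability tending to zero. Since $e=o_{\mathbb P}(1)$ and $d$ was arbitrary, $\hat q-q=o_{\mathbb P}(1)$. ∎
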